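# Noise-Stable Phase Retrieval up to the Breakdown Point

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a signal $x^*\in\mathbb R^n$ from $m$ magnitude measurements, all perturbed by adversarial bounded noise $\epsilon$, when a fraction $\alpha<1/2$ of them, at locations independent of the design, is corrupted arbitrarily. Let $\gamma=1-2\alpha$. Estimators based on the $\ell_1$ loss can amplify the noise by a power of $1/\gamma$. We give an algorithm that amplifies it only by $O(\sqrt{\log(e/\gamma)})$ for Gaussian designs, and by $O(\log(e/\gamma))$ for every symmetric isotropic log-concave design. It converges linearly at a rate independent of $\alpha$, and for fixed $\alpha$ it runs in nearly linear time. It requires $m\gtrsim n/\gamma^2$ and $\|\epsilon\|_\infty\lesssim\sqrt\gamma\,\|x^*\|_2$. We prove low-degree lower bounds that match both requirements up to constants at subquadratic sample sizes.

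## 1 Introduction

Phase retrieval asks for a vector $x^*\in\mathbb R^n$ that solves

$$y_i=|a_i^\top x^*|,\qquad 1\le i\le m, \tag{1.1}$$

for known sensing vectors $a_i$. Such systems arise in crystallography and optics, where detectors record only intensities. Real data depart from (1.1) in two ways. Every measurement carries a little noise, and some are destroyed altogether, for instance by faulty sensors.

Chen, Wang, Zhang and Gu (2017) treated both effects with Robust Wirtinger Flow. Their Theorem 5.1 states that $O(n)$ Gaussian measurements give linear convergence to error $O(\|\epsilon\|_\infty)$ when the corrupted fraction is $O(1/\log m)$. Later methods tolerate constant fractions, mostly by minimizing an $\ell_1$ loss. The sharpness of that loss vanishes as $\alpha\to1/2$, and the error then grows polynomially in $1/\gamma$, where $\gamma=1-2\alpha$ (Remark 5.3).

We show that an efficient algorithm can avoid this growth. Our contributions are the following.

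- For every $\alpha<1/2$, our algorithm converges linearly to error $O(\|\epsilon\|_\infty\sqrt{\log(e/\gamma)})$ under Gaussian designs. The main new step shows that a stationary point of a dead-zone loss reveals the direction of its own error.
- The algorithm needs $O(n/\gamma^2)$ measurements and accepts noise up to $c\sqrt\gamma\,\|x^*\|_2$. Neither condition has a logarithmic factor, and both are matched by low-degree lower bounds.
- The guarantee extends to all symmetric isotropic log-concave designs, which need not have independent entries or sub-Gaussian tails. For fixed $\alpha$, optimization error $\varepsilon\|x^*\|_2$ costs $O(mn\log(m/\varepsilon))$ operations.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_*$ for the nuclear norm, and $\operatorname{dist}(x,x')=\min\{\|x-x'\|,\|x+x'\|\}$. Empirical averages are $\hat{\mathbb E}F_i=\frac1m\sum_iF_i$. We set $s_\pm=\max\{\pm s,0\}$ and $\operatorname{sgn}(0)=1$. The letters $c,C$ denote positive universal constants that may change between lines.

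**Organization.** Section 2 discusses earlier work. Sections 3, 4 and 5 give the model, the algorithm and the results. Section 6 states the key lemmas, and Section 7 concludes. The appendices contain the full proofs.

## 2 Related Work

Among convex methods, Hand (2017) showed that the $\ell_1$ form of PhaseLift (Candès and Li, 2014) tolerates a small constant fraction of errors at fixed locations. Huang, Li and Xu (2023a) obtained the explicit fraction $0.1185$ for errors with random signs. Their error bound is inversely proportional to the distance from that threshold. Ding and Wang (2023) developed first-order methods for sharp convex programs of this kind.

Among nonconvex methods, median truncation handles a small constant fraction with $O(n\log n)$ samples (Zhang, Chi and Liang, 2018). The closest work is that of Duchi and Ruan (2019). Without dense noise, they prove recovery from $O(n)$ samples when a randomly located fraction below $1/4$ is corrupted by values that may depend on the sensing vectors. For independent values their fraction is $1/\pi$. Kim and Lee (2024) reach $1/4$ by alternating minimization. Li, Ruan and Zhang (2026) allow contamination below $1/4$ together with heavy-tailed independent noise. Davis, Drusvyatskiy and Charisopoulos (2019) prove local convergence for fractions below $1/2$, with sharpness proportional to $\gamma$.

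Stronger adversaries have also been studied. Huang, Li and Xu (2023b) find sharp thresholds for global $\ell_1$ minimizers when all locations are chosen adaptively. Buna and Rebeschini (2025) and Das and Batra (2026) allow a small fraction of corrupted sensing vectors. We do not improve the tolerable fractions in those models.

We borrow several tools. Frank–Wolfe iterations on the spectrahedron are due to Hazan (2008). The dead-zone loss is a smoothed form of the insensitive loss of Vapnik (1995). Finding a direction from sensing vectors nearly orthogonal to it is the idea of the initializers of Chen, Fannjiang and Liu (2018) and Wang, Giannakis and Eldar (2018). We apply it to the current error instead of the signal. Keeping a short list of candidates comes from list-decodable regression (Karmalkar, Klivans and Kothari, 2019), and selecting by pairwise tests follows Birgé (2006). Our lower bound uses the low-degree method (Kunisky, Wein and Bandeira, 2019) with the Hermite calculation of Damian et al. (2024).

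## 3 Problem Setup

The vectors $a_1,\dots,a_m$ are independent copies of a vector $a\in\mathbb R^n$ that has an even log-concave density and satisfies $\mathbb Eaa^\top=I$. Examples are $N(0,I)$ and the uniform law on any symmetric convex body in isotropic position. For a fixed $x^*\ne0$ we observe

$$y_i=|a_i^\top x^*|+\eta_i^*+\epsilon_i,\qquad \operatorname{supp}(\eta^*)\subseteq S\cup S'. \tag{3.1}$$

The unknown set $S$ is fixed, or random and independent of the design, with $|S|\le\alpha m$. An adversary who sees $x^*$, $S$ and all the $a_i$ chooses $\eta^*$, $\epsilon$ and a smaller set $S'$.

At $\alpha=1/2$ recovery is impossible, because half of the data may come from a second signal. For $\alpha<1/2$ put

$$\gamma=1-2\alpha,\qquad L=\log(e/\gamma),\qquad \Lambda=\begin{cases}\sqrt L&\text{if }a\sim N(0,I),\\ L&\text{otherwise.}\end{cases}$$

## 4 The Proposed Algorithm

The proofs fix small universal constants $\kappa,\omega,c_0\in(0,1)$. Set

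$$\rho=\omega^6/4,\quad \delta=\rho^2/16,\quad \zeta=c_0\gamma,\quad K=4\log^2(7/\zeta),\quad J=\lceil\log_4(1040\Lambda)\rceil .$$

For symmetric $A$ with $\|A\|\le2$, the routine $\mathrm{Eig}(A,e)$ uses the power method to return a unit vector $u$ with $u^\top Au\le\lambda_{\min}(A)+e$. No $n\times n$ matrix is formed explicitly. The other routines are defined below.

**Algorithm 1**

**Input:** the data $(a_i,y_i)_{i\le m}$, the bound $\alpha$, and a number of rounds $T\ge1$.

*Stage I: Initialization*

1. Let $\mathcal R$ consist of the numbers $(q/10)^2(1+\kappa\delta/2)^j$, where $q>0$ is the $\lceil m/3\rceil$-th or $\lceil2m/3\rceil$-th smallest $y_i$, and $0\le j\le\lceil\log10^6/\log(1+\kappa\delta/2)\rceil$.
2. Set $x^{(0)}=\mathrm{Select}\big(\bigcup_{R\in\mathcal R}\mathrm{Branch}(\mathrm{Lift}(R),\rho\sqrt R)\big)$ and $r_0=\rho\|x^{(0)}\|$.

*Stage II: Refinement*

3. For $t=0,\dots,T-1$, set $x^{(t+1)}=\mathrm{Select}(\mathrm{Branch}(x^{(t)},r_t))$ and $r_{t+1}=r_t/2$.

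**Output:** $x^{(T)}$.

**Initialization Stage.** The routine $\mathrm{Lift}(R)$ treats $R$ as a guess for $\|x^*\|^2$. Let $\ell_R$ be the Huber function whose derivative at $e$ is $e/(\zeta R)$ clipped to $[-1,1]$, and let $f(X)=\hat{\mathbb E}\,\ell_R(a_i^\top Xa_i-y_i^2)$. Start from $X=0$ and repeat:

1. Compute $u=\mathrm{Eig}(G,\zeta)$, where $G=\nabla f(X)$. Put $Y=Ruu^\top$ if $u^\top Gu<0$, and $Y=0$ otherwise.
2. If $\langle G,X-Y\rangle\le25\zeta R$, return $\sqrt R\cdot\mathrm{Eig}(-X/R,\delta)$.
3. Otherwise replace $X$ by $X+(\zeta^2/K)(Y-X)$.

**Refinement Stage.** The routine $\mathrm{Refine}(x,r)$ uses the signed data $\tilde y_i=\operatorname{sgn}(a_i^\top x)y_i$ and a convex loss $\ell$ with derivative

$$\chi(e)=\operatorname{sgn}(e)\min\{1,(|e|/(\omega r)-1)_+\}.$$

Thus $\chi=0$ in the dead zone $|e|\le\omega r$, and $|\chi|=1$ when $|e|\ge2\omega r$.

1. Run gradient descent from $x$, with step size $\omega r/3$, on
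$$F(w)=\hat{\mathbb E}\,\ell(a_i^\top w-\tilde y_i)+\frac{\omega^2}{2r}\|w-x\|^2$$
until $\|\nabla F(w)\|\le\omega^2$.
2. Let $B=\{i:|a_i^\top w-\tilde y_i|\le\omega r\}$, $M=\hat{\mathbb E}\,1_{i\in B}\,a_ia_i^\top$ and $u=\mathrm{Eig}(M,\omega^2)$.
3. Let $p$ be the projection of $x$ onto the line $w+\mathbb Ru$. Return the nine points $p+jru/4$, $|j|\le4$, each projected onto the ball of radius $r$ about $x$.

The routine $\mathrm{Branch}(x,r)$ starts from the list $\{x\}$. For $j=0,\dots,J-1$, it replaces each member $x'$ by the points of $\mathrm{Refine}(x',4^{-j}r)$. The final list has at most $9^J=O(\Lambda^2)$ points, all within $4r/3$ of $x$.

For two candidates with $d=\operatorname{dist}(x,x')>0$, define

$$A(x,x')=\{a:\ \big||a^\top x|-|a^\top x'|\big|>d/8\}.$$

Say that $x$ *beats* $x'$ if more than half of the indices with $a_i\in A(x,x')$ satisfy $\big|y_i-|a_i^\top x|\big|\le d/16$. If $d=0$, neither beats the other. The routine $\mathrm{Select}(\mathcal L)$ returns a member of $\mathcal L$ that minimizes

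$$\operatorname{rad}(x)=\max\{\operatorname{dist}(x,x'):x'\in\mathcal L,\ x\text{ does not beat }x'\}.$$

## 5 Main Theory

**Theorem 5.1.** There are universal constants $c,C$ with the following property. In model (3.1), let $\alpha<1/2$ and

$$m\ge Cn/\gamma^2,\qquad |S'|\le c\gamma m/L^2,\qquad \|\epsilon\|_\infty\le c\sqrt\gamma\,\|x^*\|.$$

With probability at least $1-Ce^{-c\gamma\sqrt m}-1/m$, Algorithm 1 satisfies

$$\operatorname{dist}(x^{(t)},x^*)\le\frac{2^{-t}}{10}\|x^*\|+C\Lambda\|\epsilon\|_\infty\qquad(0\le t\le T),$$

and it uses $O\big(mn(\gamma^{-4}L^2+\Lambda^4T)\log(mT)\big)$ arithmetic operations.

**Remark 5.2.** Theorem 5.1 of Chen et al. (2017) has the same form, but requires a Gaussian design and $\alpha=O(1/\log m)$. Here $\alpha$ covers the whole identifiable range, and the Gaussian error grows only by a factor $\sqrt{\log(e/\gamma)}$. Taking $\alpha=0$ and using only $S'$ allows a constant fraction of adaptively chosen locations. The corruption level therefore improves under either reading of their model.

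**Remark 5.3.** The $\ell_1$ estimators do not obey such a bound, even for $n=1$ and $m\to\infty$. Take $a\sim N(0,1)$, $x^*=1$ and $\epsilon_i=\sigma>0$, and replace each corrupted $y_i$ by a large multiple of $|a_i|$. The positive minimizer $1+s$ of $\sum_i\big||a_ix|^k-y_i^k\big|$ satisfies the limiting first-order condition

$$2(1-\alpha)\,\mathbb E\big[|a|^k1\{|a|<\sigma/s\}\big]=\gamma\,\mathbb E|a|^k.$$

As $\gamma\to0$, the error $s$ has order $\sigma\gamma^{-1/2}$ for the amplitude loss ($k=1$). It has order $\sigma\gamma^{-1/3}$ for the intensity loss and $\ell_1$-PhaseLift ($k=2$).

For fixed $\alpha$, the logarithm in the cost of each round can be removed.

**Corollary 5.4.** Fix $\alpha<1/2$, and let the constants in Theorem 5.1 depend on $\alpha$. For any $\varepsilon\in(0,1)$, a constant number of rounds of Algorithm 1 followed by subgradient steps reaches error $\varepsilon\|x^*\|+C_\alpha\|\epsilon\|_\infty$ in $O_\alpha(mn\log(m/\varepsilon))$ operations.

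We now turn to lower bounds. Under $\mathbb P$, let $x^*$ be uniform on the unit sphere, let $a_i\sim N(0,I)$, and corrupt each index independently with probability $\alpha$. By Hoeffding's inequality, Theorem 5.1 covers this model with $\gamma/2$ in place of $\gamma$. Under $\mathbb Q$, the design and the responses keep their marginal laws but are independent. Define

$$\mathrm{Adv}_D=\sup_P\frac{\mathbb E_{\mathbb P}P}{(\mathbb E_{\mathbb Q}P^2)^{1/2}},$$

where $P$ ranges over polynomials of degree at most $D$ in $(a_1,\dots,a_m)$ whose coefficients are arbitrary square-integrable functions of $y$.

**Theorem 5.5.** Let $\alpha\in[3/8,1/2)$, $m$ and $D$ depend on $n\to\infty$, with $D=o(n)$ and $mD=o(n^2)$.

1. If $m=o(n/\gamma^2)$, there is a corruption rule with $\epsilon=0$ for which $\mathrm{Adv}_D\to1$.
2. With no further condition on $m$, there is a rule for corruption and noise with $\|\epsilon\|_\infty\le C\sqrt\gamma$ for which $\mathrm{Adv}_D\to1$.

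**Remark 5.6.** An accurate estimator yields a test. If its error and the noise are at most $1/100$, the normalized estimate predicts a held-out $y_i$ within $1/10$ with probability above $0.4$ under $\mathbb P$. Under $\mathbb Q$, this probability is at most $0.16$. Theorem 5.5 is therefore evidence, in the usual low-degree sense, that efficient algorithms with subquadratic sample size need both $n/\gamma^2$ and $\sqrt\gamma$ as $\gamma\to0$. It is not a lower bound against all polynomial-time algorithms.

## 6 Proof Sketch of the Main Theorem

By scale equivariance we take $\|x^*\|=1$, and we condition on $S$. Write $z=a^\top x^*$, $z_i=a_i^\top x^*$, $X^*=x^*x^{*\top}$ and $\sigma=\|\epsilon\|_\infty$. Let $\xi_i=-1$ on $S$ and $\xi_i=1$ elsewhere.

The constants are chosen in the order $\kappa,\omega,c_0,c_1$, with $c_0\le\min\{\omega^4/3,1/100\}$. The hypotheses of the theorem then give

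$$m\ge Cn/\zeta^2,\qquad |S'|\le\zeta m/K,\qquad \sigma\le\bar\sigma:=c_1\sqrt\zeta .$$

Put $\bar s=4\bar\sigma/\delta$. The randomness of the design enters through one event.

**Lemma 6.1.** The following hold with probability at least $1-Ce^{-c\zeta\sqrt m}$. In (E2)–(E4), $H$ is any symmetric matrix with $\|H\|_*\le1$, $Q_i=a_i^\top Ha_i$ and $Q=a^\top Ha$.

- **(E1)** $\|\hat{\mathbb E}a_ia_i^\top\|\le2$.
- **(E2)** $\hat{\mathbb E}\,\xi_i|Q_i|\ge\gamma\,\mathbb E|Q|-\zeta$.
- **(E3)** $\hat{\mathbb E}(|Q_i|-k)_+\le7e^{-\sqrt k/2}+\zeta$ for $k\in\{K,1/\omega\}$. For $k=K$ the right side equals $2\zeta$.
- **(E4)** $\hat{\mathbb E}\,|Q_i|1\{|Q_i|\le\bar s|z_i|\}\le\bar s\,\mathbb E\big[|z|1\{|Q|\le2\bar s|z|\}\big]+\zeta$.
- **(E5)** For $I\in\{S,S^c\}$ and every Boolean combination $A$ of at most four halfspaces, $\big|\sum_{i\in I}(1\{a_i\in A\}-\Pr(a\in A))\big|\le\zeta m$.

From now on we assume this event, and that every call to Eig succeeds.

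### 6.1 Robust Initialization

The first population bound says that the lifted measurements separate $X^*$ from every other positive semidefinite matrix.

**Lemma 6.2.** There is a universal $\kappa>0$ such that $\mathbb E|a^\top Xa-z^2|\ge\kappa\|X-X^*\|_*$ for all $X\succeq0$.

The second implies that noise of size $\sigma$ changes the relevant directional derivative by only $O(\sigma^2)$. This is the source of the threshold $\sqrt\gamma$.

**Lemma 6.3.** Let $X\succeq0$ satisfy $\operatorname{tr}X\le1+\kappa\delta/2$ and $\|X-X^*\|_*\ge\delta$. There is $C_\delta$, depending only on $\delta$, such that for all $s>0$,

$$\mathbb E\big[|z|1\{|a^\top Xa-z^2|\le s|z|\}\big]\le C_\delta s.$$

**Lemma 6.4.** For every $R>0$, $\mathrm{Lift}(R)$ makes at most $2K/\zeta^3$ updates. Some $R\in\mathcal R$ lies in $[1,1+\kappa\delta/2]$, and for this value $\operatorname{dist}(\mathrm{Lift}(R),x^*)\le\rho$.

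### 6.2 Convergence Analysis

Suppose gradient descent in Refine stops at a point $w$ far from $x^*$. The clean measurements pull $w$ toward $x^*$ with almost full force. To cancel this pull, almost every corrupted measurement must push back with full force, and so must stay outside the dead zone. The set $B$ is then concentrated in a thin slab orthogonal to $w-x^*$, and the bottom eigenvector of $M$ finds that direction.

**Lemma 6.5.** If $\operatorname{dist}(x,x^*)\le r\le\omega^6$ and $\sigma\le\omega r/2$, then $\mathrm{Refine}(x,r)$ contains a point $x'$ with $\operatorname{dist}(x',x^*)\le r/4$.

This lemma uses only $|S|\le m/2$, which is why it loses no power of $\gamma$. The strict majority of clean data is used to choose among the candidates.

**Lemma 6.6.** For every finite nonempty list $\mathcal L$, which may depend on the data,

$$\operatorname{dist}(\mathrm{Select}(\mathcal L),x^*)\le65\Lambda\min_{x\in\mathcal L}\operatorname{dist}(x,x^*)+16\sigma.$$

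Branch gains a factor $4^J\ge1040\Lambda$ and Select gives back a factor $65\Lambda$. Each round therefore contracts until the radius is of order $\Lambda\sigma$.

## 7 Conclusions and Future Work

Efficient phase retrieval remains stable, up to a logarithmic factor, as the corrupted fraction approaches one half. The sample size and noise level that this requires match low-degree lower bounds. We do not know whether efficient algorithms need the factor $\Lambda$, or whether the initialization can avoid its polynomial cost in $1/\gamma$. Our constants are not optimized, and we have not tested the method numerically.

## A Proofs of the Main Results

### A.1 Proof of Theorem 5.1

Suppose that $\operatorname{dist}(x,x^*)\le r\le\omega^6$ and $\sigma\le\omega4^{-J}r$. Applying Lemma 6.5 $J$ times shows that $\mathrm{Branch}(x,r)$ contains a point at distance at most $4^{-J}r$ from $\pm x^*$. For any $\mathcal L\supseteq\mathrm{Branch}(x,r)$, Lemma 6.6 gives

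$$\operatorname{dist}(\mathrm{Select}(\mathcal L),x^*)\le65\Lambda4^{-J}r+16\sigma\le r/8. \tag{A.1}$$

*Stage I.* Take $R$ from Lemma 6.4 and $r=\rho\sqrt R\in[\rho,2\rho]$. We have $4^J\le4160\Lambda$ and $\sqrt\gamma\Lambda\le2$, so $\bar\sigma\le\omega4^{-J}\rho$ when $c_1$ is small. By (A.1), $\operatorname{dist}(x^{(0)},x^*)\le\rho/4$. Hence $r_0\in[\rho/2,2\rho]$, and

$$\operatorname{dist}(x^{(0)},x^*)\le r_0\le\omega^6\le1/10.$$

*Stage II.* Let $t_1\in[0,\infty]$ be the first $t$ with $\sigma>\omega4^{-J}r_t$. By (A.1) and induction, $\operatorname{dist}(x^{(t)},x^*)\le r_t\le2^{-t}/10$ for $t\le t_1$. Round $t$ always moves the iterate by at most $4r_t/3$. For $t\ge t_1$ this gives

$$\operatorname{dist}(x^{(t)},x^*)\le r_{t_1}+\tfrac83r_{t_1}\le4^{J+1}\sigma/\omega\le C\Lambda\sigma .$$

*Cost.* By (E1), the function $F$ in Refine is $(\omega^2/r)$-strongly convex and $3/(\omega r)$-smooth, and $\|\nabla F(x)\|\le\sqrt2$. Each gradient step multiplies the gradient norm by at most $1-\omega^3/3$, so $O(1)$ steps suffice.

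Since $|\mathcal R|=O(1)$, there are $O(\gamma^{-3}L^2+\Lambda^2T)$ calls to Eig. This number is polynomial in $mT$. By Lemma C.5, $O(e^{-1}\log(mT))$ matrix-vector products for each call of accuracy $e$ make the total failure probability at most $1/m$.

A product with $G$ or $M$ costs $O(mn)$. Lift stores $X$ as a sum of rank-one terms and updates the numbers $a_i^\top Xa_i$ in $O(mn)$ time, so it costs $O(mn\gamma^{-4}L^2\log(mT))$. Branch costs $O(mn\Lambda^2\log(mT))$, and Select costs $O(mn\Lambda^4)$. Adding these gives the stated bound. ∎

### A.2 Proof of Corollary 5.4

All our arguments remain valid when $\zeta$ is smaller than $c_0\gamma$, with $K$ and $\bar\sigma$ changed accordingly. Take $\zeta$ small and $t_0$ large in terms of $\alpha$, and put $\theta=\gamma/6$. Start from $(x,r)=(x^{(t_0)},r_{t_0})$ and use geometrically decaying steps, as in Davis et al. (2018):

$$x\leftarrow x-\tfrac{\theta r}{4}\,g(x),\qquad r\leftarrow(1-\theta^2/8)r,\qquad g(x)=\hat{\mathbb E}\operatorname{sgn}(|a_i^\top x|-y_i)\operatorname{sgn}(a_i^\top x)a_i .$$

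By (E1), $\|g(x)\|\le\sqrt2$. Choose the sign of $x^*$ closest to $x^{(t_0)}$, let $h=x-x^*$, and let $O$ be the set in (B.2). For $i\notin S\cup O$, the $i$-th term of $\langle g(x),h\rangle$ is at least $|a_i^\top h|-2\sigma$. Every term is at least $-|a_i^\top h|$. By (B.1) with $k=K$, (B.2) and Cauchy–Schwarz, whenever $\|h\|\le r_{t_0}$,

$$\langle g(x),h\rangle\ge\big(\gamma/5-2\sqrt{2|O|/m}\big)\|h\|-2\sigma\ge\theta\|h\|-2\sigma .$$

If $\|h\|\le r$ and $\sigma\le\theta r/8$, the next squared error is at most

$$\|h\|^2-\tfrac12\theta^2r\|h\|+\tfrac14\theta^2r^2\le(1-\theta^2/4)r^2.$$

The inequality follows by convexity from the cases $\|h\|=0$ and $\|h\|=r$. So $\|h\|\le r$ is preserved.

If $\sigma>\theta r/8$ first occurs at some step, or if $t_0>t_1$, then the error and $r$ are both $O_\alpha(\sigma)$ at that point. All later steps have total length at most $3r/\theta=O_\alpha(\sigma)$. Thus $O_\alpha(\log(1/\varepsilon))$ steps, each of cost $O(mn)$, suffice. ∎

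### A.3 Proof of Theorem 5.5

*The adversary.* Let $p$ be the density of $|z|$, where $z\sim N(0,1)$, and let $\nu(du)=(u^2-1)p(u)\,du$. The positive and negative parts $\nu_\pm$ have the same mass $b$. Choose an interval $I\ni1$ with $\nu(I)=0$. Let $\nu'_\pm$ be the restrictions of $\nu_\pm$ to $I^c$, and let $b'$ be their common mass. Fix $\theta\in[0,1]$.

A clean response is $1$ if $|z|\in I$, and $|z|$ otherwise. A corrupted response is $1$ with probability $1-\theta$. With probability $\theta$, it is drawn from $\nu'_+/b'$ if $|z|<1$, and from $\nu'_-/b'$ if $|z|\ge1$. For every Borel set $A$,

$$\mathbb E\big[(z^2-1)1\{y\in A\}\big]=(1-\alpha-\alpha\theta b/b')\,\nu(A\setminus I). \tag{A.2}$$

Let $h_k$ be the orthonormal Hermite polynomials. Put $\psi_k(y)=\mathbb E[h_k(z)\mid y]$ and $\lambda_k=\mathbb E\psi_k(y)^2\le1$. By symmetry, $\lambda_k=0$ for odd $k$.

For part 1, take $I=\{1\}$ and $\theta=1$. The measure (A.2) is then $\gamma\nu$, and $y$ has density at least $p/2$. Hence $\lambda_2\le\gamma^2\mathbb E(z^2-1)^2=2\gamma^2$.

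For part 2, choose $I$ with $\nu_+(I)=\nu_-(I)=2\gamma b\le b/2$. This interval lies in a fixed bounded range, on which $|u^2-1|p(u)\ge c|u-1|$. Therefore $I\subseteq[1-C\sqrt\gamma,1+C\sqrt\gamma]$, which bounds the noise. The choice $\theta=(1+\gamma)(1-2\gamma)/(1-\gamma)\le1$ makes (A.2) vanish, so $\lambda_2=0$.

In both cases $m\lambda_2=o(n)$.

*The advantage.* For a multi-index $\beta$, the multivariate Hermite polynomial $h_\beta$ satisfies

$$\mathbb E[h_\beta(a_i)\mid y_i,x^*]=\sqrt{|\beta|!/\beta!}\;(x^*)^\beta\psi_{|\beta|}(y_i).$$

By orthonormality under $\mathbb Q$, $\mathrm{Adv}_D^2$ is the sum of $\mathbb E\big(\mathbb E_{\mathbb P}[\prod_ih_{\beta_i}(a_i)\mid y]\big)^2$ over all tuples with $\sum_i|\beta_i|\le D$. The vector $y$ is independent of $x^*$. Let $U$ be the inner product of two independent copies of $x^*$. The multinomial theorem gives

$$\mathrm{Adv}_D^2=\sum_{0\le j\le D/2}e_j\,\mathbb EU^{2j},\qquad\text{where}\quad\sum_je_js^j=\Big(\sum_k\lambda_{2k}s^k\Big)^m .$$

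We have $e_0=1$ and $\mathbb EU^{2j}\le(2j/n)^j$. All coefficients are nonnegative, so $e_j\le s^{-j}\exp(m\lambda_2s+2ms^2)$ for $0<s\le1/2$.

Fix $N\ge4e$ and take $s=Nj/n$. For large $n$, uniformly over $1\le j\le D/2$, we have $s\le1/2$ and

$$m\lambda_2s+2ms^2\le j\,(Nm\lambda_2/n+N^2mD/n^2)\le j.$$

Hence $1\le\mathrm{Adv}_D^2\le1+\sum_{j\ge1}(2e/N)^j\le1+4e/N$. Since $N$ is arbitrary, the theorem follows. ∎

## B Proofs of the Technical Lemmas in Section 6

### B.1 Proof of Lemma 6.1

Let $V=\|\hat{\mathbb E}a_ia_i^\top-I\|$. Append independent Gaussian coordinates to each $a_i$ to reach dimension $\lfloor c\zeta^2m\rfloor\ge n$. Lemma C.2 in that dimension gives $\Pr(V>\zeta/32)\le2e^{-c\zeta\sqrt m}$, which proves (E1).

Let $\phi_i(q,a)$ be fixed functions that are 1-Lipschitz in $q$ and vanish at $q=0$. Put

$$Z=\sup_{\|H\|_*\le1}\big|\hat{\mathbb E}\big(\phi_i(Q_i,a_i)-\mathbb E\phi_i(Q_i,a_i)\big)\big|.$$

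Let $\varsigma_i$ be independent random signs and $\Phi(s)=(s-\zeta/2)_+$. We use Lemma C.3 to symmetrize, to contract conditionally on the $a_i$, and then to desymmetrize:

$$\mathbb E\Phi(Z)\le\mathbb E\Phi\big(4\|\hat{\mathbb E}\varsigma_ia_ia_i^\top\|\big)\le\tfrac12\mathbb E\Phi(16V)+\tfrac12\mathbb E\Phi(8|\hat{\mathbb E}\varsigma_i|).$$

Now $\mathbb EV^2\le\mathbb E\|a\|^4/m\le Cn^2/m\le C\zeta^4m$. By Cauchy–Schwarz,

$$\mathbb E\Phi(16V)\le C\zeta\,(\zeta\sqrt m)\,e^{-c\zeta\sqrt m}.$$

Hoeffding's inequality bounds the last term in the previous display by $C\zeta e^{-c\zeta^2m}$. Therefore $\Pr(Z>\zeta)\le2\mathbb E\Phi(Z)/\zeta\le Ce^{-c\zeta\sqrt m}$.

For (E2), take $\phi_i=\xi_i|q|$ and use $\hat{\mathbb E}\xi_i\ge\gamma$.

For (E3), take $\phi_i=(|q|-k)_+$. Its mean is convex in $H$, so it is largest at some $H=\pm vv^\top$ with $\|v\|=1$. By Lemma C.1 the mean is then at most $\int_k^\infty e^{1-\sqrt s}ds\le7e^{-\sqrt k/2}$.

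For (E4), take $\phi_i=\min\{|q|,(2\bar s|z|-|q|)_+\}$. This function lies between $|q|1\{|q|\le\bar s|z|\}$ and $\bar s|z|1\{|q|\le2\bar s|z|\}$.

The sets in (E5) have VC dimension $O(n)$, so (E5) follows from Lemma C.4. ∎

We record two consequences. First, let $v$ be a unit vector, $g_i=a_i^\top v$ and $k\in\{K,1/\omega\}$. By (E5) and Lemma C.1, $\hat{\mathbb E}\,\xi_i1\{|g_i|>s\}\ge\gamma(1-2s)_+-2\zeta$. Integrate over $0\le s\le\sqrt k$, and use $(|g_i|-\sqrt k)_+\le(g_i^2-k)_+$ with (E3). This gives

$$\hat{\mathbb E}\,\xi_i|g_i|\ge\gamma/4-2\zeta\sqrt k-7e^{-\sqrt k/2}-\zeta. \tag{B.1}$$

Second, for any $x$ put $s=\|x-x^*\|^{2/3}$. The event $|z|\le|a^\top(x-x^*)|$ implies $|z|\le s$ or $|a^\top(x-x^*)|>s$. By Lemma C.1 and Chebyshev's inequality, this union has probability at most $3s$. By (E5),

$$O:=S'\cup\{i:|z_i|\le|a_i^\top(x-x^*)|\}\quad\text{satisfies}\quad|O|/m\le3\|x-x^*\|^{2/3}+3\zeta. \tag{B.2}$$

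For $i\notin S\cup O$ we have $\operatorname{sgn}(a_i^\top x)y_i=a_i^\top x^*\pm\epsilon_i$.

### B.2 Proof of Lemma 6.2

The case $n=1$ is immediate. For $n\ge2$, let $\Pi=I-X^*$ and $X_\perp=\Pi X\Pi\succeq0$. There are scalars $b_1,b_2$ and a unit vector $v\perp x^*$ with

$$X-X^*=b_1X^*+b_2(x^*v^\top+vx^{*\top})+X_\perp .$$

Put $N=|b_1|+2|b_2|$, $g=a^\top v$ and $E=\mathbb E|a^\top Xa-z^2|$. Then $\|X-X^*\|_*\le N+\operatorname{tr}X_\perp$ and

$$a^\top Xa-z^2=z(b_1z+2b_2g)+a^\top X_\perp a .$$

The density of $(z,g)$ is bounded below on a fixed disc, by Lemma C.1. Equivalence of norms on $\mathbb R^2$ gives $c_2N\le\mathbb E|z(b_1z+2b_2g)|\le N$ for a universal $c_2>0$. Hence

$$E\ge c_2N-\operatorname{tr}X_\perp,\qquad E\ge\operatorname{tr}X_\perp-N. \tag{B.3}$$

The same density bound gives $\mathbb E[(a^\top v')^21\{|z|\le s\}]\ge c_3s$ for every unit $v'\perp x^*$ and $s\le1/13$. Restrict the expectation defining $E$ to $\{|z|\le s\}$, an event of probability at most $2s$. Diagonalizing $X_\perp$ and using Cauchy–Schwarz gives

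$$E\ge c_3s\operatorname{tr}X_\perp-s\sqrt{2s}\,N .$$

Fix a universal $s\le1/13$ with $\sqrt{2s}\le c_2c_3/2$. With the first inequality in (B.3), this yields $(1/s+c_3)E\ge c_2c_3N/2$. So $N\le CE$, and the second inequality in (B.3) gives $\operatorname{tr}X_\perp\le CE$. ∎

### B.3 Proof of Lemma 6.3

Let $W=a^\top Xa-z^2$, and define $\Psi(s)=\mathbb E[|z|1\{W\le s|z|\}]\le1$ for real $s$. By symmetry of $a$,

$$\Psi(s)=2\,\mathbb E\big[z\,1\{z>0,\ a^\top Xa/z-z\le s\}\big].$$

The function $a^\top Xa/z-z$ is convex on $\{z>0\}$. The integrand times the density of $a$ is therefore log-concave jointly in $(a,s)$. By Prékopa's theorem, $\Psi$ is log-concave. It is also nondecreasing.

Put $s_0=\kappa\delta/8$. We have $\mathbb E|W|\ge\kappa\delta$ by Lemma 6.2, and $\mathbb EW\le\kappa\delta/2$. Hence $\mathbb EW_-\ge2s_0$. Since $W\ge-z^2$,

$$W_-\le s_0|z|+z^21\{W\le-s_0|z|\},$$

so $\mathbb E[z^21\{W\le-s_0|z|\}]\ge s_0$. By Cauchy–Schwarz, $\Psi(-s_0)\ge s_0^2/\mathbb E|z|^3\ge cs_0^2$.

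On $[-s_0,\infty)$, the concave nondecreasing function $\log\Psi$ thus takes values in $[\log(cs_0^2),0]$. Its slope on $[-s_0/2,\infty)$ is at most $(2/s_0)\log(1/(cs_0^2))$. Since $\Psi\le1$, the same number is a Lipschitz constant for $\Psi$ there.

For $s\le s_0/4$, the expectation in the lemma is at most $\Psi(s)-\Psi(-2s)\le C_\delta s$. For larger $s$, it is at most $1\le4s/s_0$. ∎

### B.4 Proof of Lemma 6.4

*Termination.* All iterates satisfy $X\succeq0$ and $\operatorname{tr}X\le R$. Let $\mu=\zeta^2/K$ and $H=(Y-X)/(2R)$, so that $\|H\|_*\le1$. An update changes the $i$-th residual by $d_i=2\mu RQ_i$. The first-order Taylor remainder of $\ell_R$ is at most $\min\{d_i^2/(2\zeta R),2|d_i|\}$.

Use the first bound when $|Q_i|\le2K$, and the second otherwise. By (E1) and (E3), the average remainder is at most

$$\frac{4\mu^2RK}{\zeta}\hat{\mathbb E}|Q_i|+8\mu R\,\hat{\mathbb E}(|Q_i|-K)_+\le24\mu\zeta R .$$

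Each update therefore lowers $f$ by at least $\mu\zeta R$. Since $f(0)-f(X)\le2R$ by (E1), there are at most $2/(\mu\zeta)=2K/\zeta^3$ updates.

*Scale.* We have $\Pr(0.02\le|z|\le9)\ge0.94$, and we may assume $\sigma\le0.01$. By (E5), at least $(0.47-2\zeta)m\ge0.4m$ responses lie in $[0.01,10]$. The responses in this interval are consecutive in sorted order, so they include one of the two order statistics in Step 1. For that $q$, we have $(q/10)^2\in[10^{-6},1]$. The grid therefore meets $[1,1+\kappa\delta/2]$.

*Accuracy.* Fix $R$ in that interval. Then $X^*$ is feasible, so $\langle G,Y\rangle\le\langle G,X^*\rangle+\zeta R$. At termination,

$$\langle G,X-X^*\rangle\le26\zeta R\le52\zeta. \tag{B.4}$$

Let $\Delta=\|X-X^*\|_*\le3$, and suppose that $\Delta\ge\delta$. Now take $H=(X-X^*)/\Delta$, and put $s_i=\ell_R'(a_i^\top Xa_i-y_i^2)$. Then $\langle G,X-X^*\rangle=\Delta\,\hat{\mathbb E}s_iQ_i$.

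For $i\notin S\cup S'$, we have $|y_i^2-z_i^2|\le2\bar\sigma|z_i|+\zeta$. Hence $s_i=\operatorname{sgn}Q_i$ unless $\Delta|Q_i|\le2\bar\sigma|z_i|+3\zeta$. In that case $|Q_i|\le\bar s|z_i|$ or $\Delta|Q_i|\le6\zeta$. Since $s_iQ_i\ge-|Q_i|$ always holds, every index satisfies

$$s_iQ_i\ge\xi_i|Q_i|-2|Q_i|1_{i\in S'}-2|Q_i|1\{|Q_i|\le\bar s|z_i|\}-12\zeta/\Delta .$$

We bound the three averages in turn.

- By (E2) and Lemma 6.2, $\hat{\mathbb E}\xi_i|Q_i|\ge\gamma\kappa-\zeta$.
- By (E3), $\hat{\mathbb E}|Q_i|1_{i\in S'}\le K|S'|/m+2\zeta\le3\zeta$.
- By (E4) and Lemma 6.3 with $s=6\bar s$, $\hat{\mathbb E}|Q_i|1\{|Q_i|\le\bar s|z_i|\}\le6C_\delta\bar s^2+\zeta$. This is at most $2\zeta$ when $c_1$ is small.

For small $c_0$ it follows that

$$\langle G,X-X^*\rangle\ge\delta(\gamma\kappa-11\zeta)-12\zeta>52\zeta,$$

contradicting (B.4). So $\Delta<\delta$.

The unit vector $u=\mathrm{Eig}(-X/R,\delta)$ satisfies $u^\top Xu\ge1-3\delta$, and hence $(u^\top x^*)^2\ge1-4\delta$. Therefore $\operatorname{dist}(\sqrt Ru,x^*)\le\sqrt{8\delta}+\delta\le\rho$. ∎

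### B.5 Proof of Lemma 6.5

The constants in this proof do not depend on $\omega$. Choose the sign of $x^*$ so that $\|x-x^*\|\le r$.

It suffices to show that $x^*$ lies within $r/8$ of the line $w+\mathbb Ru$. Indeed, the projection of $x^*$ onto this line lies within $r$ of $p$, hence within $r/8$ of one of the nine points. Projecting that point onto a ball that contains $x^*$ cannot increase its error.

Let $h=w-x^*$. If $\|h\|\le r/8$, we are done. Otherwise put $v=h/\|h\|$, $g_i=a_i^\top v$ and $\chi_i=\chi(a_i^\top w-\tilde y_i)$. The set $O$ of (B.2) has $|O|\le4\omega^4m$.

*The dead zone is thin along $v$.* For $i\notin S\cup O$, the residual $a_i^\top w-\tilde y_i$ is within $\omega r/2$ of $\|h\|g_i$. If also $|g_i|>20\omega$, the residual has the sign of $g_i$ and magnitude above $2\omega r$. Then $i\notin B$ and $\chi_ig_i=|g_i|$.

For every index, $\chi_ig_i\ge-|g_i|+1_{i\in B}|g_i|$, because $\chi_i=0$ on $B$. Combining the two statements gives

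$$\chi_ig_i\ge\xi_i|g_i|+1_{i\in B}|g_i|-2|g_i|\,1\{|g_i|\le20\omega\text{ or }i\in O\}.$$

We average this using three bounds.

- By (B.1) with $k=1/\omega$, $\hat{\mathbb E}\xi_i|g_i|\ge-C\omega^2$.
- By (E5), $\hat{\mathbb E}|g_i|1\{|g_i|\le20\omega\}\le20\omega(40\omega+2\zeta)$.
- By (E1) and Cauchy–Schwarz, $\hat{\mathbb E}|g_i|1_{i\in O}\le3\omega^2$.

Thus $\hat{\mathbb E}\chi_ig_i\ge\hat{\mathbb E}1_{i\in B}|g_i|-C\omega^2$. The stopping rule gives an upper bound:

$$\hat{\mathbb E}\chi_ig_i=\langle\nabla F(w),v\rangle-\frac{\omega^2}{r}\langle w-x,v\rangle\le\omega^2-\frac{\omega^2}{r}(\|h\|-r).$$

Together these show that, for a universal $C_1\ge1$,

$$\hat{\mathbb E}1_{i\in B}|g_i|\le C_1\omega^2,\qquad\|h\|\le C_1r .$$

Split according to whether $g_i^2\le2/\omega$, and use (E3):

$$v^\top Mv\le\sqrt{2/\omega}\;\hat{\mathbb E}1_{i\in B}|g_i|+2\,\hat{\mathbb E}(g_i^2-1/\omega)_+\le C\omega^{3/2}. \tag{B.5}$$

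*The dead zone is wide in every other direction.* The set $B$ contains every $i\notin S\cup O$ with $|g_i|\le\omega/(2C_1)$. Let $v'\perp v$ be a unit vector. By Lemma C.1, the event

$$\{|a^\top v|\le\omega/(2C_1),\ |a^\top v'|\ge1/26\}$$

has probability at least $c\omega$. Since $|S^c|\ge m/2$, (E5) gives, for small $\omega$,

$$v'^\top Mv'\ge26^{-2}(c\omega/2-\zeta-4\omega^4)\ge c'\omega. \tag{B.6}$$

*Conclusion.* If $u=\pm v$, the line contains $x^*$. Otherwise write $u=v\cos\varphi+v'\sin\varphi$ with $v'\perp v$ a unit vector. We have $u^\top Mu\le v^\top Mv+\omega^2$. By (B.5) and (B.6),

$$|\sin\varphi|\sqrt{c'\omega}\le\|M^{1/2}u\|+\|M^{1/2}v\|\le C\omega^{3/4}.$$

The distance from $x^*$ to the line is $\|h\||\sin\varphi|\le C\omega^{1/4}r$. This is at most $r/8$ for a sufficiently small universal $\omega$. ∎

### B.6 Proof of Lemma 6.6

Let $x$ be a best member of $\mathcal L$. Choose the sign of $x^*$ so that $e:=\operatorname{dist}(x,x^*)=\|x-x^*\|$. We claim that $x$ beats every $x'$ with $d=\operatorname{dist}(x,x')>d_0:=16(\sigma+4\Lambda e)$.

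We have the identity

$$\big||a^\top x|-|a^\top x'|\big|=\min\{|a^\top(x-x')|,|a^\top(x+x')|\}.$$

So $A=A(x,x')$ is a Boolean combination of four halfspaces. By Lemma C.1, $\Pr(a\notin A)\le1/2$. By (E5), $\hat{\mathbb E}\,\xi_i1\{a_i\in A\}\ge\gamma/2-2\zeta$.

An index $i\notin S\cup S'$ can violate $\big|y_i-|a_i^\top x|\big|\le d/16$ only if $|a_i^\top(x-x^*)|>4\Lambda e$. This event has probability at most $\exp(1-4L)\le\gamma/20$ in general, and at most $2\exp(-8L)\le\gamma/20$ in the Gaussian case. By (E5), at most $(\gamma/20+2\zeta)m$ indices outside $S$ violate the condition, counting those in $S'$.

Among the indices with $a_i\in A$, those that satisfy the condition therefore outnumber those that violate it by at least

$$\big(\gamma/2-2\zeta-2(\gamma/20+2\zeta)\big)m>0 .$$

This proves the claim, so $\operatorname{rad}(x)\le d_0$. The selected point $\hat x$ then also has $\operatorname{rad}(\hat x)\le d_0$.

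Two candidates cannot beat each other, because on $A$ no response is within $d/16$ of both predictions. Hence $\operatorname{dist}(\hat x,x)\le d_0$, and $\operatorname{dist}(\hat x,x^*)\le d_0+e\le65\Lambda e+16\sigma$. ∎

## C Additional Auxiliary Lemmas

**Lemma C.1** (Prékopa, 1973; Lovász and Vempala, 2007, Section 5). Marginals of log-concave functions are log-concave. If $a$ is isotropic and log-concave and $v,v'$ are orthonormal, then $a^\top v$ has density at most $1$ and $\Pr(|a^\top v|>s)\le e^{1-s}$. The density of $(a^\top v,a^\top v')$ is at least a universal $c>0$ on the centered disc of radius $1/9$.

**Lemma C.2** (Adamczak et al., 2011). For $m\ge n$ independent isotropic log-concave vectors in $\mathbb R^n$, $\|\hat{\mathbb E}a_ia_i^\top-I\|\le C\sqrt{n/m}$ with probability at least $1-2e^{-c\sqrt n}$.

**Lemma C.3** (Ledoux and Talagrand, 1991, Section 6.1 and Theorem 4.12). Let $\Phi:\mathbb R_+\to\mathbb R_+$ be convex and nondecreasing. Let $Y_i$ be independent integrable random elements of a Banach space, let $\bar Y_i=Y_i-\mathbb EY_i$, and let $\varsigma_i$ be independent random signs. Then

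$$\mathbb E\Phi\big(\|\textstyle\sum\bar Y_i\|\big)\le\mathbb E\Phi\big(2\|\sum\varsigma_iY_i\|\big),\qquad\mathbb E\Phi\big(\|\sum\varsigma_i\bar Y_i\|\big)\le\mathbb E\Phi\big(2\|\sum\bar Y_i\|\big).$$

For bounded $\mathcal T\subset\mathbb R^m$ and 1-Lipschitz functions $\phi_i$ with $\phi_i(0)=0$,

$$\mathbb E\Phi\big(\sup_{q\in\mathcal T}|\textstyle\sum\varsigma_i\phi_i(q_i)|\big)\le\mathbb E\Phi\big(2\sup_{q\in\mathcal T}|\sum\varsigma_iq_i|\big).$$

**Lemma C.4** (Vershynin, 2018, Theorem 8.3.23, with the bounded differences inequality). For $N$ i.i.d. points and a class of sets of VC dimension $d\ge1$,

$$\sup_A\Big|\sum_{i\le N}\big(1\{a_i\in A\}-\Pr(a\in A)\big)\Big|\le C\sqrt{dN}+s$$

with probability at least $1-e^{-2s^2/N}$.

**Lemma C.5** (Kuczyński and Woźniakowski, 1992). For an $n\times n$ matrix $P\succeq0$, $O(e^{-1}\log(n/\beta))$ power iterations from a random start give a unit vector $u$ with $u^\top Pu\ge(1-e)\|P\|$, with probability at least $1-\beta$. The routine $\mathrm{Eig}(A,e)$ applies this to $2I-A$ with accuracy $e/4$.

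## References

Adamczak, R., Litvak, A., Pajor, A. and Tomczak-Jaegermann, N. (2011). Sharp bounds on the rate of convergence of the empirical covariance matrix. *C. R. Math.* 349.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Ann. Inst. H. Poincaré Probab. Statist.* 42.

Buna, A. and Rebeschini, P. (2025). Robust gradient descent for phase retrieval. *AISTATS*.

Candès, E. and Li, X. (2014). Solving quadratic equations via PhaseLift when there are about as many equations as unknowns. *Found. Comput. Math.* 14.

Chen, J., Wang, L., Zhang, X. and Gu, Q. (2017). Robust Wirtinger flow for phase retrieval with arbitrary corruption. arXiv preprint.

Chen, P., Fannjiang, A. and Liu, G.-R. (2018). Phase retrieval with one or two diffraction patterns by alternating projections with the null initialization. *J. Fourier Anal. Appl.* 24.

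Damian, A., Pillaud-Vivien, L., Lee, J. and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. *COLT*.

Das, S. and Batra, J. (2026). Tractable Gaussian phase retrieval with heavy tails and adversarial corruption with near-linear sample complexity. arXiv:2601.18245.

Davis, D., Drusvyatskiy, D. and Charisopoulos, V. (2019). Stochastic algorithms with geometric step decay converge linearly on sharp functions. arXiv:1907.09547.

Davis, D., Drusvyatskiy, D., MacPhee, K. and Paquette, C. (2018). Subgradient methods for sharp weakly convex functions. *J. Optim. Theory Appl.* 179.

Ding, L. and Wang, A. L. (2023). Sharpness and well-conditioning of nonsmooth convex formulations in statistical signal recovery. arXiv:2307.06873.

Duchi, J. and Ruan, F. (2019). Solving (most) of a set of quadratic equalities: composite optimization for robust phase retrieval. *Inf. Inference* 8.

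Hand, P. (2017). PhaseLift is robust to a constant fraction of arbitrary errors. *Appl. Comput. Harmon. Anal.* 42.

Hazan, E. (2008). Sparse approximate solutions to semidefinite programs. *LATIN*.

Huang, G., Li, S. and Xu, H. (2023a). Robust outlier bound condition to phase retrieval with adversarial sparse outliers. arXiv:2311.13219.

Huang, G., Li, S. and Xu, H. (2023b). Adversarial phase retrieval via nonlinear least absolute deviation. arXiv:2312.06190.

Karmalkar, S., Klivans, A. and Kothari, P. (2019). List-decodable linear regression. arXiv:1905.05679.

Kim, S. and Lee, K. (2024). Robust phase retrieval by alternating minimization. arXiv:2404.15302.

Kuczyński, J. and Woźniakowski, H. (1992). Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.* 13.

Kunisky, D., Wein, A. and Bandeira, A. (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.

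Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Li, Z., Ruan, F. and Zhang, Y. (2026). Robust phase retrieval with heavy-tailed noise. arXiv:2612.48858.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.

Prékopa, A. (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.

Vapnik, V. (1995). *The Nature of Statistical Learning Theory*. Springer.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, G., Giannakis, G. and Eldar, Y. (2018). Solving systems of random quadratic equations via truncated amplitude flow. *IEEE Trans. Inf. Theory* 64.

Zhang, H., Chi, Y. and Liang, Y. (2018). Median-truncated nonconvex approach for phase retrieval with outliers. *IEEE Trans. Inf. Theory* 64.
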